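\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Copt}{C_{\max}^{*}}
\newcommand{\cM}{\mathcal M}
\newcommand{\pc}{\operatorname{pc}}
\newcommand{\vc}{\operatorname{vc}}

\title[Thresholds on the number of resources per job]{Thresholds on the number of resources per job in two-machine unit-time job shop scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study makespan minimization in the two-machine job shop with unit-time operations, where each job requires at most $d$ unit-capacity resources, the same for all its operations. Tellache and Azerine solved the case $d=1$. We determine how fast $d$ may grow with the number $N$ of operations. For approximation, the threshold is $\frac12\log_2N$. Up to this value there is a polynomial-time approximation scheme. For an absolute constant $\eta>0$ and every $\varepsilon>0$, the ratio $1+\eta$ is NP-hard to achieve for $d\le(\frac12+\varepsilon)\log_2N$, even in a flow shop. For exact solution, the threshold has order $\log\log N$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}=\bigcap_{\theta>0}\mathrm{DTIME}(2^{n^\theta})$. More precisely, the problem is polynomial for $d\le c\log_2\log_2N$ with $c=1/60$, and it is polynomial for every constant $c$ if and only if $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
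\end{abstract}

\maketitle

\section{Introduction}

The two-machine job shop with unit-time operations is one of the few job shop problems that can be solved efficiently with arbitrarily many jobs of arbitrary length. It becomes NP-hard when jobs also compete for tools, operators or other shared resources. In a workshop, the total number of such resources may be large while each job needs only a few of them. In this paper, we ask how many resources a job may need before the problem becomes intractable.

Formally, jobs $J_1,\ldots,J_n$ are to be processed on two machines $M_1$ and $M_2$. Job $J_j$ is a chain of $m_j\ge1$ unit-time operations that alternate between the machines, starting on a prescribed one, and $N=\sum_jm_j$. While it is processed, every operation of $J_j$ uses all resources of a set $R_j$. Each resource has unit capacity. Two distinct jobs \emph{agree} if their resource sets are disjoint, and they are in conflict otherwise. These relations define the agreement graph and the conflict graph. Two operations may overlap only if they use different machines and belong to agreeing jobs. We seek the minimum makespan $\Copt$. In the notation of~\cite{TA}, this is the problem $J2|res^t.11,\,p_{ij}=1|C_{\max}$. Throughout, $d\ge1$ is an integer with $|R_j|\le d$ for all $j$, operations are listed explicitly in the input, and logarithms are to base two.

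Tellache and Azerine~\cite{TA} showed that the problem is polynomial for $d=1$, where the conflict graph is a disjoint union of cliques. Their formula for $\Copt$ exceeds the largest machine or clique load by at most one. For unrestricted $d$, they gave a $4/3$-approximation algorithm when every job has exactly two operations.

We locate the limits of these results in terms of $d$. For approximation, we construct flow shop instances with $d\le(\frac12+\varepsilon)\log N$ on which a fixed ratio $1+\eta$, independent of $\varepsilon$, is NP-hard to achieve (Theorem~\ref{thm:apx-hard}). The constant $\frac12$ is sharp, since an approximation scheme exists for $d\le\frac12\log N$ and jobs of any length. The scheme comes from an algorithm with additive error at most $\binom{2d-1}{d}<4^d$ (Theorem~\ref{thm:additive}), and the base $4$ cannot be lowered unless $\mathrm P=\mathrm{NP}$.

For exact solution, we compress the decision problem to size $2^{O(d)}$ and compute an optimal schedule in time $2^{2^{O(d)}}N^{O(1)}$ (Theorem~\ref{thm:exact}). Thus, one resource per job can be replaced by $c\log\log N$ resources per job, with $c=1/60$. We then encode vertex cover on a graph with $\mu$ edges using $O(\mu)$ operations and only $(\frac12+\varepsilon)\log\mu$ resources per job (Theorem~\ref{thm:vc}). It follows that any constant $c>\frac12$ would solve 3-SAT with $\mu$ clauses in time $2^{O(\mu^\theta)}$ for some $\theta<1$. Moreover, every constant $c$ is attainable if and only if NP is contained in $\mathrm{SUBEXP}=\bigcap_{\theta>0}\mathrm{DTIME}(2^{n^\theta})$ (Corollary~\ref{cor:threshold}).

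Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:complexity} gives a formula for the optimal makespan and the two algorithms. Section~\ref{sec:LB} proves the corresponding lower bounds, and Section~\ref{sec:conclusion} states what remains open.

\section{Literature review}\label{sec:literature}

Without resources, $J2|p_{ij}=1|C_{\max}$ is polynomial~\cite{HA}, but it becomes NP-hard with a third machine or with processing times in $\{1,2\}$~\cite{LRK}. B{\l}a\.zewicz et al.~\cite{BLR} proved that a single resource makes it NP-hard if the operations of a job may have different requirements. These three extensions of the result of~\cite{TA} are therefore closed, which leads us to the parameter $d$. Szwarcfiter~\cite{Sz} gave a polynomial algorithm that requires, in particular, a fixed total number of resources and a bounded number of operations per job. We are not aware of a published polynomial algorithm for the job shop with $d=2$ without such restrictions.

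For the flow shop, Tellache and Boudhar~\cite{TB} established the equivalence with minimum path cover in the agreement graph, and Cai et al.~\cite{Cai} obtained the ratio $4/3$. Through this equivalence, the flow shop inherits the inapproximability of the traveling salesman problem with distances one and two, which holds on graphs of bounded degree~\cite{PY,KS}. Alon~\cite{Alon} showed that the edges of the complement of such a graph can be covered by $O(\log n)$ cliques. Together, these results imply hardness for $d=C\log N$ with a sufficiently large constant $C$. Theorem~\ref{thm:apx-hard} starts from this observation and lowers $C$ to its optimal value. Reductions with a logarithmic parameter were used by Cygan et al.~\cite{CPP} to obtain a double-exponential lower bound for finding an edge clique cover. In our problem, the cover is part of the input.

Path cover is fixed-parameter tractable in the independence number~\cite{Fomin}, and the many-visits traveling salesman problem is fixed-parameter tractable in the number of cities~\cite{CP}. Neither result applies here, since the independence number of the agreement graph and the number of job types are unbounded already for $d=1$. Closest in method is the work of Kowalik et al.~\cite{Kow}. They reduce the size of a many-visits instance by showing that some optimal tour is close to a solution that ignores connectivity. We follow this plan without a bounded set of types. Our tools are the merging of cycles, which goes back to Gilmore and Gomory~\cite{GG}, and representative sets~\cite{Bol,Lov,FLPS}.

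Lower bounds on running times have usually been based on the Exponential Time Hypothesis. In view of the subexponential algorithm for directed Hamiltonicity announced in~\cite{After}, we do not assume it. Our results on exact algorithms are stated as unconditional implications and equivalences.

\section{Complexity analysis}\label{sec:complexity}

Rounding all start times down preserves feasibility, so we consider schedules made of unit slots. An \emph{$A$-operation} is an operation on $M_1$, and a \emph{$B$-operation} is an operation on $M_2$. Let $\Gamma$ be the bipartite graph that joins an $A$-operation and a $B$-operation when they belong to agreeing jobs.

A matching $\cM$ of $\Gamma$ defines a loopless directed multigraph $D(\cM)$ on the jobs. Each matched pair gives an arc from the job of its $A$-operation to the job of its $B$-operation. A weakly connected component of $D(\cM)$ is \emph{blocked} if all its operations are matched and all its jobs start on the same machine. Let $\beta(\cM)$ be the number of blocked components. A blocked component has equally many operations on the two machines, and each of its jobs has at least half of its operations on the common first machine. Hence, \emph{every job of a blocked component has even length}.

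The following theorem extends the ordering argument used in~\cite[Theorem~3]{TA} from jobs with two operations to jobs of any length.

\begin{theorem}\label{thm:formula}
The optimal makespan is
\[
\Copt=\min_{\cM}\bigl(N-|\cM|+\beta(\cM)\bigr),
\]
where $\cM$ ranges over the matchings of $\Gamma$. Given $\cM$, a schedule of length $N-|\cM|+\beta(\cM)$ can be constructed in polynomial time.
\end{theorem}

\begin{proof}
The pairs of simultaneous operations of a schedule form a matching $\cM$, and the schedule has $N-|\cM|$ nonempty slots. If all operations of a component are matched, its earliest slot contains two first operations on different machines. Thus, $\beta(\cM)=0$.

Conversely, let $\cM$ be a matching. Removing one pair from each blocked component leaves no blocked component and preserves $N-|\cM|+\beta(\cM)$. We may therefore assume $\beta(\cM)=0$. Match every unmatched operation to a new dummy job with one operation on the other machine. Dummy jobs have odd length, so no blocked component arises. The resulting multigraph has $N-|\cM|$ arcs, and each of its components contains jobs starting on both machines.

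Give each job a \emph{state} in $\{1,2\}$, initially the index of its first machine. An arc can be \emph{executed} when its tail is in state $1$ and its head is in state $2$. Doing so switches both states. It suffices to find a sequence that executes every arc once: the $i$th slot then processes the next operations of the two ends of the $i$th arc.

Split the arcs into simple directed cycles and an acyclic remainder. In the remainder, outdegree minus indegree lies in $\{0,1\}$ at jobs in state $1$ and in $\{-1,0\}$ at jobs in state $2$. Executing and deleting an arc preserves this property. While arcs remain, a longest directed path starts in state $1$ and ends in state $2$, so one of its arcs can be executed. We thus execute the whole remainder.

A cycle whose jobs are not all in the same state can be executed completely, and this restores all states. Indeed, a job in state $1$ requires its outgoing arc to precede its incoming arc, and a job in state $2$ requires the opposite. These requirements do not all point in the same direction around the cycle, so some order satisfies them all.

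We insert the cycles into the sequence one at a time. Suppose that a cycle $C$ not yet inserted shares a job with an arc $e$ of the sequence. If all jobs of $C$ have the same state just before $e$, then $e$ has exactly one end on $C$, and both states occur on $C$ just after $e$. Hence, $C$ can be inserted next to $e$. A component with no arc in the sequence has an arc whose ends start on different machines, and the cycle containing that arc can be inserted at the beginning. By connectivity, these two rules insert all cycles.
\end{proof}

\subsection{Exact algorithm}

We first show that the hard part of an instance has size at most exponential in $d$. The total number of resources and the lengths of the jobs are unrestricted.

\begin{theorem}\label{thm:exact}
Given an instance and an integer $T$, the question whether $\Copt\le T$ can be reduced in polynomial time to an instance of size $2^{O(d)}$ of a fixed problem in $\mathrm{NP}$. An optimal schedule can be computed in time $2^{O(2^{60d})}N^{O(1)}$.
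\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We express a schedule as a cycle cover of a digraph. We then show that a solution, if one exists, can be obtained from any cover with few cycles by a small number of changes. Finally, we compute a small set in which these changes can be made.

We may assume that $T$ is at least both machine loads and at most $N$. Add single-operation jobs without resources until both loads equal $T$. This does not affect the answer, because the new jobs can fill the idle slots. Then give each job a private resource. Each job now has at most $d+1$ resources, and two operations on different machines are adjacent in $\Gamma$ exactly when their resource sets are disjoint.

The \emph{color} of an operation is the first machine of its job. Partition the $2T$ operations into a set $V$ of $T$ \emph{nodes}, each consisting of one $A$-operation and one $B$-operation, as follows. Form $\lfloor m_j/2\rfloor$ nodes within each job $J_j$, and pair the remaining operations arbitrarily. Let $A(x)$ and $B(x)$ be the resource sets of the two operations of node $x$. Write $x\to y$ if $A(x)\cap B(y)=\varnothing$, where $x=y$ is allowed. A \emph{cover} is a permutation $\pi$ of $V$ with $x\to\pi(x)$ for all $x$. Covers correspond to perfect matchings of $\Gamma$. A cover is \emph{good} if each of its cycles contains operations of both colors.

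Two distinct nodes $x,y$ are \emph{exchangeable} in $\pi$ if $x\to\pi(y)$ and $y\to\pi(x)$. If they lie on different cycles, swapping their images gives a cover in which these two cycles are united and the others are unchanged. We call this a \emph{merge} at $x$ and $y$. A merge keeps a good cover good.

\begin{lemma}\label{lem:good}
A schedule of length $T$ exists if and only if a good cover exists. A good cover yields such a schedule in polynomial time.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:formula}, such a schedule exists exactly when some perfect matching has no blocked component. The jobs of a blocked component have even length, so its operations form a set of nodes that is closed under the corresponding cover. This set contains a cycle of one color. Hence, a good cover has no blocked component.

Conversely, among the perfect matchings $\cM$ without blocked components, choose one whose cover has the fewest cycles. Swapping the partners of two $A$-operations of the same job does not change $D(\cM)$, and it unites their cycles if these are different. Thus, all $A$-operations of a job lie on one cycle, and the same holds for its $B$-operations. A job with operations of both kinds contains a node, so all operations of any job lie on one cycle. Matched operations also lie on the same cycle. Each cycle therefore contains a whole component of $D(\cM)$, and hence both colors.
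\end{proof}

Set
\[
t=\binom{6d+6}{2d+2}\qquad\text{and}\qquad r=5t^4 .
\]
A node $x$ \emph{fits} an ordered pair of nodes $(u,v)$ \emph{under} a cover $\pi$ if $x\to v$ and $u\to\pi(x)$. For $X\subseteq V$, an \emph{$s$-reserve} of $X$ under $\pi$ is a set $F\subseteq X$ with $|F|\le st$ and the following property: whenever a node of $X\setminus F$ fits two pairs, not necessarily distinct, at least $s$ nodes of $F$ fit both.

\begin{lemma}\label{lem:reserve}
For every cover $\pi$, set $X\subseteq V$ and integer $s\ge1$, an $s$-reserve of $X$ under $\pi$ can be computed in time polynomial in $N$ and $t$. Moreover, any $t+1$ nodes include two that are exchangeable in $\pi$.
\end{lemma}

\begin{proof}
We use the theorem on representative sets~\cite{Bol,Lov}. From any list of sets of size at most $p$, one can select at most $\binom{p+q}{p}$ members such that every set of size at most $q$ that is disjoint from some member of the list is disjoint from a selected member. The selection takes time polynomial in the input size and $\binom{p+q}{p}$~\cite{FLPS}. (Smaller sets are first padded with fresh elements.)

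Associate with each node $x$ the set $(A(x)\times\{1\})\cup(B(\pi(x))\times\{2\})$. The node fits $(u,v)$ exactly when this set is disjoint from $(B(v)\times\{1\})\cup(A(u)\times\{2\})$. Apply the theorem to the nodes of $X$ with $p=2d+2$ and $q=4d+4$, and remove the selected nodes. Do this $s$ times, or until no node is left, and let $F$ consist of all selected nodes. If a node of $X\setminus F$ fits two pairs, then each of the $s$ rounds selected a node that fits both.

For the second claim, let $|X|=t+1$ and $s=1$. Some $x\in X$ lies outside $F$, and $x$ fits $(x,\pi(x))$. A node of $F$ that fits this pair is exchangeable with $x$.
\end{proof}

The next lemma restores connections that are lost when a cover is modified.

\begin{lemma}\label{lem:repair}
Let $\pi$ and $\rho$ be covers that coincide on a set $P$, and let $\rho$ have at most $k$ cycles. Let $Z\subseteq V$, and suppose that whenever a node of $Z$ fits two pairs under $\pi$, at least $k$ nodes of $P$ fit both under $\pi$. Then fewer than $k$ merges turn $\rho$ into a cover in which $z$ and $\pi(z)$ lie on the same cycle for all $z\in Z$. Each merge uses one node of $P$ at which the current cover equals $\pi$, and one node at which it differs from $\pi$.
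\end{lemma}

\begin{proof}
Every merge reduces the number of cycles, so fewer than $k$ merges can occur. Let $\rho$ denote the current cover, after some merges of the stated form. It differs from $\pi$ at fewer than $k$ nodes of $P$. Suppose that $z\in Z$ and $\pi(z)$ lie on different cycles, and let $y=\rho^{-1}(\pi(z))$. Then $y$ and $z$ lie on different cycles, and $\rho$ differs from $\pi$ at both.

We have $z\to\rho(z)$, $z\to\pi(z)$ and $y\to\pi(z)$. Since $\rho(y)=\pi(z)$, the node $z$ fits both $(z,\rho(z))$ and $(y,\rho(y))$ under $\pi$. Hence, some $p\in P$ with $\rho(p)=\pi(p)$ fits both pairs. This means that $p$ is exchangeable in $\rho$ with each of $z$ and $y$. At least one of them is not on the cycle of $p$, which gives a further merge of the stated form.
\end{proof}

If $\Gamma$ has no perfect matching, the answer is negative. Otherwise, compute a cover and perform merges as long as possible. By Lemma~\ref{lem:reserve}, the resulting cover $\sigma$ has at most $t$ cycles. We fix $\sigma$ for the rest of the proof. A node $x$ is \emph{changed} in a cover $\rho$ if $\rho(x)\ne\sigma(x)$.

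\begin{lemma}\label{lem:proximity}
If a good cover exists, then some good cover has at most $r$ changed nodes.
\end{lemma}

\begin{proof}
Call a merge at two changed nodes \emph{free}. A free merge does not increase the number of changed nodes. A cycle without changed nodes is a cycle of $\sigma$. Thus, a cover with more than $2t$ cycles has changed nodes on at least $t+1$ cycles, and it admits a free merge by Lemma~\ref{lem:reserve}.

Let $\pi$ be a good cover whose set $X$ of changed nodes is as small as possible. Using free merges, we may assume that $\pi$ has at most $2t$ cycles. Suppose that $|X|>r$. Let $s=4t(t+1)+2t$, and let $F$ be an $s$-reserve of $X$ under $\pi$.

The map $\tau=\pi^{-1}\sigma$ permutes $X$. The \emph{window} of $x\in X$ is $\{x,\tau(x),\ldots,\tau^t(x)\}$. Every node lies in the windows of at most $t+1$ nodes. Since $t\ge\binom{12}{4}$, we have
\[
|X|>5t^4\ge(t+1)\bigl(st+2t(t+1)\bigr).
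\]
We can therefore choose greedily $2t$ pairwise disjoint windows that avoid $F$. Let $Z$ be their union, so that $|Z|\le2t(t+1)$.

Modify $\pi$ in each chosen window. If the window is a whole cycle of $\tau$, replace $\pi$ by $\sigma$ on it. Otherwise, its nodes $x_l=\tau^l(x)$, $0\le l\le t$, are distinct, and Lemma~\ref{lem:reserve} gives $i<j$ with $x_j\to\pi(x_i)$. In this case, map $x_j$ to $\pi(x_i)$, and map $x_l$ to $\pi(x_{l+1})=\sigma(x_l)$ for $i\le l<j$. In both cases, the images of the nodes of the window are permuted, and at least one node ceases to be changed. We obtain a cover $\rho_0$ that equals $\pi$ outside $Z$ and has at most $|X|-2t$ changed nodes.

Every cycle of $\rho_0$ either meets $Z$ or is a cycle of $\pi$. Hence, at most $|Z|$ free merges turn $\rho_0$ into a cover $\rho$ with at most $2t$ cycles. Let $P$ consist of the nodes of $F$ not used in these merges. Since $Z\subseteq X\setminus F$ and $s-2|Z|\ge2t$, Lemma~\ref{lem:repair} applies with $k=2t$. Each of its merges uses a node of $P\subseteq X$ at which the current cover equals $\pi$. Such a node is already changed, so the merge creates at most one changed node. The final cover $\rho'$ thus has fewer than $|X|$ changed nodes.

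For every $x$, the nodes $x$ and $\pi(x)$ lie on the same cycle of $\rho'$. For $x\in Z$, this is the conclusion of Lemma~\ref{lem:repair}. For $x\notin Z$, it holds in $\rho_0$ and is preserved by merges. Each cycle of $\rho'$ therefore contains the nodes of a cycle of $\pi$. Thus, $\rho'$ is good, contrary to the choice of $\pi$.
\end{proof}

It remains to locate the changes. Now let $F$ be a $(2r+t)$-reserve of $V$ under $\sigma$. Deleting the arcs $x\to\sigma(x)$ with $x\in F$ cuts $\sigma$ into at most $|F|+t$ paths and cycles, which we call \emph{segments}. For each segment $I$, let $F_I$ be an $r$-reserve of $I\setminus F$ under $\sigma$. Set $W=F\cup\bigcup_IF_I$. Since $t\le(27/4)^{2d+2}$, we have
\begin{equation}\label{eq:W}
|W|\le|F|+(|F|+t)\,rt=O(t^{10})=O(2^{56d}).
\end{equation}

\begin{lemma}\label{lem:local}
If a good cover exists, then some good cover equals $\sigma$ outside $W$.
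\end{lemma}

\begin{proof}
By Lemma~\ref{lem:proximity}, there is a good cover $\pi$ whose set $X$ of changed nodes has size at most $r$. The map $\tau=\sigma^{-1}\pi$ permutes $X$ and fixes no node of $X$. We construct an injection $\varphi:X\to W$ such that
\begin{equation}\label{eq:phi}
\varphi(x)\to\sigma\varphi\tau(x)\qquad\text{for all }x\in X.
\end{equation}
Start with the identity, which satisfies~\eqref{eq:phi}, and treat the nodes $x\in X\setminus W$ one at a time. Let $I$ be the segment of $x$. By~\eqref{eq:phi}, $x$ fits the pair $(\varphi\tau^{-1}(x),\sigma\varphi\tau(x))$ under $\sigma$. So do $r$ nodes of $F_I$, and at most $r-1$ of them are current values of $\varphi$. Choose an unused one as $\varphi(x)$. This preserves~\eqref{eq:phi}. In the end, $\varphi$ fixes $X\cap F$, and it maps each node of $X\setminus F$ to a node of the same segment outside $F$.

Define $\rho(\varphi(x))=\sigma\varphi\tau(x)$ for $x\in X$, and let $\rho=\sigma$ elsewhere. By~\eqref{eq:phi}, $\rho$ is a cover, and it has at most $r+t$ cycles. Apply Lemma~\ref{lem:repair} with $\sigma$ in the role of $\pi$, and with
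\[
Z=\varphi(X)\setminus F,\qquad P=F\setminus\varphi(X),\qquad k=r+t.
\]
By the form of the merges, the resulting cover $\rho'$ equals $\sigma$ outside $W$. Write $u\equiv v$ if $u$ and $v$ lie on the same cycle of $\rho'$.

We have $x\equiv\sigma(x)$ for every $x\notin X\cap F$, since either $x\in Z$ or $\rho(x)=\sigma(x)$. In particular, each segment lies within one cycle of $\rho'$, and $x\equiv\pi(x)$ for $x\notin X$. For $x\in X$, we have
\[
x\equiv\varphi(x)\equiv\sigma\varphi\tau(x)\equiv\sigma\tau(x)=\pi(x).
\]
The first relation holds within a segment, and the second comes from an arc of $\rho$. The third is an equality if $\tau(x)\in F$. Otherwise, $\tau(x)$ and $\varphi\tau(x)$ lie outside $F$ in a common segment, which then contains their images under $\sigma$. Thus, $x\equiv\pi(x)$ for all $x$, and $\rho'$ is good.
\end{proof}

If $t\le N$, the set $W$ is computed in polynomial time. If $t>N$, we take $W=V$ instead, which also has size $O(2^{56d})$. Every cycle of $\sigma$ meets $W$, since a reserve of a nonempty set is nonempty. Hence, the arcs $x\to\sigma(x)$ with $x\notin W$ partition $V$ into $|W|$ paths. Form a digraph whose vertices are these paths, with an arc from a path ending in $x$ to a path starting in $y$ whenever $x\to y$. Label each vertex with the colors on its path. By Lemmas~\ref{lem:good} and~\ref{lem:local}, $\Copt\le T$ if and only if this digraph has a cycle cover in which every cycle has both colors. This problem is in NP, and the instance has size $O(|W|^2)$.

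Finally, trying all $|W|!$ permutations for each $T\le N$ gives an optimal schedule. The running time follows from~\eqref{eq:W}.
\end{proof}

\subsection{Approximation algorithm}

Let $\nu$ be the maximum size of a matching of $\Gamma$. By K\H{o}nig's theorem, $N-\nu$ is the largest number of operations no two of which may overlap. For $d=1$, it is the largest machine or clique load. The next theorem gives the exact analogue, for every $d$, of the correction of at most one unit in the formula of~\cite{TA}.

\begin{theorem}\label{thm:additive}
We have $\Copt\ge N-\nu$, and a schedule of length at most $N-\nu+\binom{2d-1}{d}$ can be computed in polynomial time. For every $d\ge1$, some flow shop instance satisfies $\Copt=N-\nu+\binom{2d-1}{d}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
The first inequality follows from Theorem~\ref{thm:formula}. The algorithm rests on the following lemma. Its special case for induced matchings appears in~\cite[Proposition~3.3]{BBN}, and its proof uses the exterior algebra method of Lov\'asz~\cite{Lov}.

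\begin{lemma}\label{lem:unique}
If $2k$ jobs induce a subgraph of the agreement graph with exactly one perfect matching, then $2k\le\binom{2d}{d}$.
\end{lemma}

\begin{proof}
Pad the resource sets with private resources to size exactly $d$. Let $\mathbb F$ be an infinite field of characteristic two. Assign vectors of $\mathbb F^{2d}$ to the resources so that any $2d$ of them are independent. Let $w_j$ be the exterior product of the vectors of $R_j$. The $2k\times2k$ matrix with entries $w_i\wedge w_j\in\bigwedge^{2d}\mathbb F^{2d}\cong\mathbb F$ has rank at most $\dim\bigwedge^d\mathbb F^{2d}=\binom{2d}{d}$. It is symmetric, its diagonal is zero, and its nonzero entries correspond exactly to the agreeing pairs.

In the determinant, the term of each permutation that is not an involution cancels the term of its inverse. The remaining nonzero terms correspond to perfect matchings. There is exactly one, so the matrix has rank $2k$.
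\end{proof}

Start with a maximum matching $\cM$. In a blocked component, each job has equal indegree and outdegree. Therefore, the component remains connected when one arc is deleted. Also, reversing all its arcs corresponds to another matching of the same operations.

Choose one arc from each blocked component. These arcs form a perfect matching of the agreement graph induced on their ends. Test whether there is a second perfect matching. If there is, an alternating cycle passes through $k\ge2$ of the chosen arcs. Name their ends $u_i,v_i$ so that $u_i$ agrees with $v_{i+1}$, with indices modulo $k$. Reverse components where necessary so that the $i$th arc goes from $u_i$ to $v_i$, and replace this arc by an arc from $u_i$ to $v_{i+1}$. This unites the $k$ components, so $\beta(\cM)$ decreases while $|\cM|$ is unchanged.

After at most $n$ such steps, the perfect matching is unique. Lemma~\ref{lem:unique} then gives $\beta(\cM)\le\frac12\binom{2d}{d}=\binom{2d-1}{d}$, and Theorem~\ref{thm:formula} gives the schedule.

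For the last claim, take $2d$ resources and one job with route $(M_1,M_2)$ for each set of $d$ resources. The agreement graph consists of $\binom{2d-1}{d}$ disjoint edges. Each edge contributes $2$ to $N-\nu$ and $3$ to $\Copt$.
\end{proof}

\begin{corollary}\label{cor:ptas}
For $d\le\frac12\log N$, this algorithm has ratio $1+O(1/\sqrt{\log N})$. In particular, this case admits a polynomial-time approximation scheme.
\end{corollary}

\begin{proof}
We may take $d=\lfloor\frac12\log N\rfloor$. Since $\Copt\ge N/2$, the ratio is at most $1+\binom{2d}{d}/N$, and $\binom{2d}{d}\le4^d/\sqrt{\pi d}\le N/\sqrt{\pi d}$. The instances on which this exceeds a prescribed ratio greater than one have bounded size and are solved by enumeration.
\end{proof}

\section{Lower bounds}\label{sec:LB}

We now give two constructions that limit the algorithms of Section~\ref{sec:complexity}. Both use jobs with at most two operations.

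\subsection{Lower bound for approximation algorithms}

The first construction lies within the setting of the $4/3$-approximation algorithm of~\cite{TA}.

\begin{theorem}\label{thm:apx-hard}
There is a constant $\eta>0$ such that, for every $\varepsilon>0$, it is NP-hard to approximate the optimal makespan within $1+\eta$ on instances with $d\le(\frac12+\varepsilon)\log N$. This holds even if every job has the route $(M_1,M_2)$.
\end{theorem}

\begin{proof}
Let $\pc(H)$ be the least number of vertex-disjoint paths that cover a graph $H$ on $n_0$ vertices. Give length one to the edges of $H$ and length two to all other pairs. The resulting traveling salesman problem is NP-hard to approximate within some constant greater than one, even when the maximum degree of $H$ is at most a constant $\Delta$~\cite{PY,KS}. Every tour has length at least $n_0+\pc(H)-1$, and a cover by $p$ paths gives a tour of length at most $n_0+p$. Hence, for some $\eta_0>0$, it is NP-hard to find a cover by $p$ paths with
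\begin{equation}\label{eq:tsp}
n_0+p\le(1+\eta_0)\bigl(n_0+\pc(H)\bigr).
\end{equation}
We set $\eta=\eta_0/4$ and may assume that $n_0$ is large in terms of $\varepsilon$.

We first make the graph bipartite. Replace each vertex $v$ by a path $v_1v_2v_3v_4$ of \emph{inner} edges, and each edge $uv$ by the \emph{outer} edges $u_4v_1$ and $v_4u_1$. The new graph $H'$ has maximum degree at most $\Delta+1$. Its sides $U$ and $U'$ are given by the parity of the index. A path cover of $H$ gives a path cover of $H'$ of the same size.

Conversely, take a path cover of $H'$ and add a missing inner edge. At most one cycle and at most one vertex of degree three arise. Such a vertex has two outer edges, and we delete one of them, taking one on the cycle if there is a cycle. If only a cycle arises, we delete one of its outer edges. The number of paths does not increase. Once all inner edges are present, contracting them gives a path cover of $H$. In particular, $\pc(H')=\pc(H)$.

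Next, we represent $H'$ by few resources, following Alon~\cite{Alon}. For $Y\subseteq U$, consider a resource required by the vertices of $Y$ and by the vertices of $U'$ that have no neighbor in $Y$. Adjacent vertices never share it. If $Y$ is uniformly random, each nonadjacent pair in $U\times U'$ shares it with probability at least $2^{-\Delta-2}$. By the method of conditional expectations, we can find in polynomial time a set $Y$ that serves at least this fraction of the nonadjacent pairs not yet served. After $O(\log n_0)$ rounds, all are served. Add one resource required by all of $U$ and one required by all of $U'$. With these $k=O(\log n_0)$ resources, the agreement graph is $H'$.

Finally, let $b=\lceil k/\varepsilon\rceil$, and take $2b$ further resources. For each set $S$ of $b$ of them, create a copy of $H'$, with one job of route $(M_1,M_2)$ per vertex. All copies use the same $k$ resources as above. In copy $S$, the jobs of $U$ also require $S$, and the jobs of $U'$ also require its complement. A job of $U$ in copy $S$ conflicts with every job of $U'$ in any other copy. Thus, the agreement graph consists of $K=\binom{2b}{b}$ disjoint copies of $H'$. The instance has size $n_0^{O(1/\varepsilon)}$. For large $n_0$,
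\[
N=8n_0K\ge\frac{8n_0\,4^b}{2b+1}\ge4^b
\qquad\text{and}\qquad
d\le b+k\le\frac{1+\varepsilon}{2}\log N.
\]

In a flow shop with $n$ jobs, the blocked components are exactly the cycles of $D(\cM)$. Hence, a cover of the agreement graph by $p$ paths gives a schedule of length $n+p$, and a schedule of that length gives a cover by at most $p$ paths; see also~\cite{TB}. Thus, $\Copt=K(4n_0+\pc(H))$. A schedule of length at most $(1+\eta)\Copt$ gives a cover of some copy by $p$ paths, where $4n_0+p\le(1+\eta)(4n_0+\pc(H))$. It yields a cover of $H$ that satisfies~\eqref{eq:tsp}.
\end{proof}

\begin{corollary}\label{cor:additive}
Let $1\le\gamma<4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a schedule of length $\Copt+O(\gamma^d)$.
\end{corollary}

\begin{proof}
Choose $\varepsilon>0$ with $(\frac12+\varepsilon)\log\gamma<1$. On the instances of Theorem~\ref{thm:apx-hard}, we have $\gamma^d=o(N)$ and $\Copt\ge N/2$.
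\end{proof}

\subsection{Lower bound for exact algorithms}

The previous construction reaches the constant $\frac12$ by repeating a small instance many times, which does not make it harder to solve exactly. We next reach the same constant with a reduction of linear size. Let $\vc(H)$ be the minimum size of a vertex cover of $H$.

\begin{theorem}\label{thm:vc}
Fix $\varepsilon>0$. Given a graph $H$ with $\mu$ edges and no isolated vertex, where $\mu$ is sufficiently large, one can construct in polynomial time an instance with at most two operations per job such that
\[
N=O(\mu),\qquad d\le\Bigl(\frac12+\varepsilon\Bigr)\log\mu,\qquad \Copt=\frac N2+\vc(H).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Fix an integer $h\ge2$ with $h>1/\varepsilon$. We first describe the jobs and their agreement graph, and then assign the resources.

For each edge $e=uv$, create two \emph{terminal} jobs $J_{e,u}$ and $J_{e,v}$ with route $(M_1,M_2)$. Let $v$ be a vertex with incident edges $e_i=vu_i$, $1\le i\le k$. Denote by $A_{v,i}$ the $A$-operation of $J_{e_i,v}$, and by $B_{v,i}$ the $B$-operation of $J_{e_i,u_i}$. Each operation of a terminal receives exactly one such name.

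For each $i<k$, create a \emph{wire} $w$ whose \emph{source} is the job of $B_{v,i}$ and whose \emph{target} is the job of $A_{v,i+1}$. The wire consists of single-operation jobs $X_{w,1},\ldots,X_{w,2h}$. Those with odd index use $M_1$, and those with even index use $M_2$. Each terminal is the source of at most one wire and the target of at most one wire. In particular, $N\le4(h+1)\mu$.

The two terminals of an edge agree. So do consecutive jobs in the sequence formed by the source of a wire, its $2h$ jobs and its target. All other pairs are in conflict.

\begin{lemma}\label{lem:vc}
This instance satisfies $\Copt=N/2+\vc(H)$.
\end{lemma}

\begin{proof}
The graph $\Gamma$ is a disjoint union of paths $P_v$, one for each vertex $v$. The path $P_v$ passes through $A_{v,1},B_{v,1},\ldots,A_{v,k},B_{v,k}$ in this order, with a wire between $B_{v,i}$ and $A_{v,i+1}$. Its unique perfect matching contains all edges $A_{v,i}B_{v,i}$. Its other edges form a matching with one edge fewer.

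A blocked component contains no single-operation job. It therefore consists of the two terminals of an edge $uv$, matched to each other twice. One of these two matched pairs lies on $P_u$ and the other on $P_v$.

Given a vertex cover $S$, use the smaller matching on $P_v$ for $v\in S$ and the perfect matching otherwise. Then $|\cM|=N/2-|S|$ and $\beta(\cM)=0$. Conversely, given $\cM$, let $S$ consist of the vertices $v$ for which $\cM$ is not perfect on $P_v$. Then $|\cM|\le N/2-|S|$, and each edge of $H$ with no end in $S$ gives a blocked component. Adding one end of each such edge to $S$ shows that $|S|+\beta(\cM)\ge\vc(H)$. The claim follows from Theorem~\ref{thm:formula}.
\end{proof}

Let $b$ be the least positive integer such that $q=\binom{2b}{b}$ satisfies $q^h\ge2\mu$ and $q>2h+1$. Then $q=O(\mu^{1/h})$ and $b=(\frac1{2h}+o(1))\log\mu$. Let $\Sigma$ be the alphabet whose $q$ letters are the $b$-element subsets of $\{1,\ldots,2b\}$. Two letters are disjoint exactly when they are complementary. Give the $2\mu$ terminals distinct \emph{addresses} in $\Sigma^h$, so that the addresses of the two terminals of an edge are complementary letter by letter.

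Each wire $w$ receives a word $z(w)=z_1\cdots z_{3h+1}$. Its first $h$ letters are the address of the source, and its last $h$ letters are the complement of the address of the target. The $h+1$ middle letters are chosen in the next lemma, in the spirit of Valiant's routing through a random intermediate address~\cite{Val}.

\begin{lemma}\label{lem:words}
The middle letters can be chosen in polynomial time so that, for each $i\in\{1,\ldots,2h+1\}$, distinct wires have distinct subwords in positions $i,\ldots,i+h$.
\end{lemma}

\begin{proof}
Treat the wires one at a time, and choose the middle letters of the current wire uniformly at random. For $i\le h+1$, the subword consists of the last $h-i+1$ letters of the source address and $i$ middle letters. Since the source addresses are distinct, at most $q^{i-1}$ earlier wires have the same $h-i+1$ letters. Each of them also has the same $i$ middle letters with probability $q^{-i}$. Thus, a repetition at $i$ has probability at most $1/q$. The case $i>h+1$ is symmetric, using the targets. Since $q>2h+1$, some choice avoids all repetitions. It can be found among the $q^{h+1}=\mu^{O(1)}$ candidates.
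\end{proof}

Take $2h+1$ disjoint \emph{blocks} of resources, each a copy of $\{1,\ldots,2b\}$. Position $p$ of a word refers to block $p$, with indices modulo $2h+1$. Thus, the first $h$ positions and the last $h$ positions both refer to blocks $1,\ldots,h$. A terminal requires the $p$th letter of its address in block $p$, for $1\le p\le h$. For $p=i,\ldots,i+h+1$, the job $X_{w,i}$ requires in block $p$ the letter $z_p(w)$ if $i$ is even, and its complement if $i$ is odd.

Divide the jobs into $2h+2$ \emph{classes}. For each edge, one terminal goes to class $+$ and the other to class $-$. The job $X_{w,i}$ goes to class $i$. Call the pairs of classes $\{+,-\}$, $\{\pm,1\}$, $\{\pm,2h\}$ and $\{i,i+1\}$, $1\le i<2h$, \emph{allowed}. For every other pair of classes, including each class paired with itself, introduce a resource required by all jobs of these classes. Two jobs now agree exactly when their classes form an allowed pair and they have complementary letters in every block that both use. There are three cases.
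\begin{enumerate}[label=(\alph*)]
\item Terminals of classes $+$ and $-$ agree exactly when their addresses are complementary, that is, when they belong to the same edge.
\item A terminal shares precisely the blocks $1,\ldots,h$ with $X_{w,1}$ and with $X_{w,2h}$. It agrees with the former exactly when it is the source of $w$, and with the latter exactly when it is the target of $w$.
\item The jobs $X_{w,i}$ and $X_{w',i+1}$ together use $h+3\le2h+1$ consecutive positions, which refer to distinct blocks. They agree exactly when $z(w)$ and $z(w')$ coincide in positions $i+1,\ldots,i+h+1$. By Lemma~\ref{lem:words}, this means $w=w'$.
\end{enumerate}
The agreement graph is therefore the required one. The number of resources of a job is at most
\[
(h+2)b+2h+2=\Bigl(\frac12+\frac1h+o(1)\Bigr)\log\mu,
\]
which is at most $(\frac12+\varepsilon)\log\mu$ for large $\mu$.
\end{proof}

\begin{corollary}\label{cor:threshold}
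For a constant $c>0$, let $\Pi(c)$ be the problem $J2|res^t.11,\,p_{ij}=1|C_{\max}$ restricted to instances in which each job requires at most $c\log\log N$ resources.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Pi(1/60)$ is solvable in polynomial time.
\item If $\Pi(c)$ is solvable in polynomial time, then for every $\theta>1/(2c)$, vertex cover with $\mu$ edges and 3-SAT with $\mu$ clauses are solvable in time $2^{O(\mu^\theta)}$.
\item $\Pi(c)$ is solvable in polynomial time for every $c$ if and only if $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:exact}.

For (ii), we may assume that $\theta$ is rational. Apply Theorem~\ref{thm:vc} with $\varepsilon=c\theta-\frac12$. Add one job with $2^{\lceil\mu^\theta\rceil}$ operations that requires, for each of the $2h+2$ classes, the resource of that class paired with itself. This job conflicts with all others, so it increases $\Copt$ by exactly its length. For large $\mu$, the new instance satisfies $d\le c\theta\log\mu\le c\log\log N$. Solving it gives $\vc(H)$ in time $2^{O(\mu^\theta)}$. The standard reduction from 3-SAT to vertex cover has a number of edges linear in the number of clauses.

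For (iii), suppose that every $\Pi(c)$ is polynomial. By (ii), vertex cover is in SUBEXP. This class is closed under polynomial-time reductions, so it contains NP. Conversely, suppose that $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, and fix $c$. For an instance of $\Pi(c)$ and any $T$, the cycle cover instance in the proof of Theorem~\ref{thm:exact} has size $O((\log N)^a)$, where $a$ depends only on $c$. An algorithm with exponent $\theta<1/a$ decides it in time polynomial in $N$. Deleting arcs one at a time, as long as the answer stays positive, produces the cycle cover and hence the schedule.
\end{proof}

In particular, the double exponential in Theorem~\ref{thm:exact} cannot be replaced by $2^{2^{o(d)}}$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Replacing it by $2^{O(\gamma^d)}$ for any $\gamma<4$ would solve 3-SAT in time $2^{O(\mu^\theta)}$ for some $\theta<1$.

\section{Conclusions}\label{sec:conclusion}

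We determined how far the restriction to one resource per job can be relaxed in the two-machine unit-time job shop with unit-capacity resources. Exact solution in polynomial time extends to a number of resources per job of order $\log\log N$, and to no higher order unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Approximation schemes extend to $\frac12\log N$ resources per job, and to no larger multiple of $\log N$ unless $\mathrm P=\mathrm{NP}$.

Two constants remain undetermined. The first is the leading constant of the exact threshold, where Corollary~\ref{cor:threshold} gives an algorithm at $1/60$ and a conditional obstacle above $1/2$. The exact algorithm is of theoretical interest only, and a practical algorithm for $d=2$ would be useful. The second is the best approximation ratio above $\frac12\log N$. The constant $\eta$ of Theorem~\ref{thm:apx-hard} is small, and we do not claim that the ratio $4/3$ is optimal.

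\end{document}
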